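\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathscr D}
\newcommand{\LL}{\mathscr L}
\newcommand{\BB}{\mathcal B}
\newcommand{\HH}{\mathcal H}
\newcommand{\dt}{\,\mathrm dt}
\newcommand{\ds}{\,\mathrm ds}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Observation times in the averaged Hautus test]{Observation times in the averaged Hautus test: non-unitary evolution families and time dependent perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

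\begin{abstract}
We study the observation time guaranteed by a Hautus test with resolvent constant $M$. For groups bounded by $K$ and a test on the imaginary axis, we show that the optimal time is $M(\pi+2\log K)$. If the test holds with the same constants in the whole plane, the optimal time lies between $4M\sqrt{\log K}$ and $4M(1+\sqrt{\log K})$. The earlier bound was linear in $K$. We extend both results to evolution families with two-sided exponential bounds whose generators have skew-adjoint differences of norm at most $L<1/M$. Next, we prove that a unitary group perturbed by a $C^1$ family of bounded operators $R(t)$ remains observable if $\tau>\pi M+M^2\int_0^\tau\norm{R(t)}^2\dt$, and that this condition is optimal. For $L^p$ means with $1\le p<2$ no threshold depending on $M$ alone exists, and we find the order of the true threshold for bounded observations.
\end{abstract}

\maketitle

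\section{Introduction}

The Hautus test replaces a question about trajectories by a stationary inequality. Let $-A$ generate a strongly continuous semigroup on a Hilbert space $H$ and consider
\[
x'(t)+Ax(t)=0,\qquad x(0)=x_0,\qquad y(t)=Cx(t).
\]
This system is exactly observable in time $\tau$ if $\norm{y}_{L^2(0,\tau)}$ dominates a positive multiple of $\norm{x_0}$. On the imaginary axis the test reads
\begin{equation}\label{eq:H}
\norm{x}^2\le m^2\norm{Cx}^2+M^2\norm{(i\xi+A)x}^2\qquad(\xi\in\RR,\ x\in\DD(A)).
\end{equation}

In infinite dimensions, conditions of this kind go back to Russell and Weiss \cite{RW}. They are not sufficient for exact observability of general semigroups \cite{JZ04}. For the present state of that question, including a positive result for analytic semigroups and an account of recent work of Daun and Jacob, see Haak and Schwenninger \cite{HS}. For unitary groups, \eqref{eq:H} gives exact observability in every time $\tau>\pi M$; see Burq and Zworski \cite{BZ} and Miller \cite{Mi}. Jacob and Zwart \cite{JZ09} treated groups with lower and upper growth rates $\alpha<\beta$, and obtained the time $1/(\beta-\alpha)$ when $\beta-\alpha$ is small.

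Haak, Hoang and Ouhabaz \cite{HHO} considered the non-autonomous system
\begin{equation}\label{eq:AC}
x'(t)+A(t)x(t)=0,\qquad x(0)=x_0,\qquad y(t)=Cx(t),\qquad t\in[0,\tau],
\end{equation}
with a fixed domain $\DD$, and introduced an averaged test. We write it on the line $\Re\lambda=\gamma$ as
\begin{equation}\label{eq:AH}\tag{$\mathrm{AH}_\gamma$}
\norm{x}^2\le m^2\norm{Cx}^2+\frac{M^2}{\tau}\int_0^\tau\norm{(\gamma+i\xi+A(s))x}^2\ds\qquad(\xi\in\RR,\ x\in\DD).
\end{equation}
They assume that the operators and the evolution family $U$ satisfy
\begin{equation}\label{eq:G}
\norm{A(t)-A(s)}_{\LL(H)}\le L,\qquad ke^{\alpha(t-s)}\norm{x}\le\norm{U(t,s)x}\le Ke^{\beta(t-s)}\norm{x}
\end{equation}
for $0\le s\le t\le\tau$. If $LM$ and $(\beta-\alpha)M$ are small compared with $k/K$, they obtain the observation time $8\sqrt2\,MK/k$ \cite[Corollary~4.3]{HHO}. They also treat perturbations $A+R(t)$ of a skew-adjoint operator, assuming that $2M^2\tau^{-1}\int_0^\tau\norm{R(t)}^2\dt<1$ and that $R(t)-R(s)$ is uniformly small \cite[Section~5]{HHO}.

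In this paper we determine how far these two results can be improved. We call a time \emph{optimal} for a class of systems if every system in the class is exactly observable in each longer time, while for each shorter time some system in the class has a non-zero solution with zero output. The constant $m$ is unrestricted unless we say otherwise.

For autonomous systems satisfying \eqref{eq:H} and \eqref{eq:G} with $-1<M\alpha\le M\beta<1$, the optimal time is
\begin{equation}\label{eq:main}
M\left(\frac{\arccos(M\alpha)}{\sqrt{1-M^2\alpha^2}}+\frac{\arccos(-M\beta)}{\sqrt{1-M^2\beta^2}}+\frac{\log(1/k)}{1+M\alpha}+\frac{\log K}{1-M\beta}\right).
\end{equation}
For all other $\alpha\le\beta$ no time suffices (Theorem~\ref{thm:line}). For groups bounded by $K$ the formula becomes $M(\pi+2\log K)$. If the test holds with the same constants on every vertical line, the logarithms are replaced by their square roots, and we find the optimal time up to an additive error $4M$ (Theorem~\ref{thm:plane}).

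For $0<LM<1$ both results hold with $M/\sqrt{1-L^2M^2}$ in place of $M$, provided that the differences $A(t)-A(s)$ are skew-adjoint or that $k=K=1$. Without this proviso our upper bounds hold with $M/(1-LM)$, and we do not know whether they are optimal.

For bounded perturbations of a skew-adjoint operator with $\norm{R(t)}\le r(t)$, the deciding quantity is the first Dirichlet eigenvalue of $-\mathrm d^2/\mathrm dt^2+r^2$ (Theorem~\ref{thm:pert}). This gives the optimal condition
\[
\tau>\pi M+M^2\int_0^\tau\norm{R(t)}^2\dt,
\]
with no uniform smallness. The exponent $2$ is critical. If $1\le p<2$ and $C$ is bounded, the $L^p$ mean of $R$ that can always be tolerated has order $M^{-1}(m\norm{C})^{1/2-1/p}$ for large $m\norm C$ (Theorem~\ref{thm:Lp}).

The reduction to a weighted Hardy inequality is taken from \cite{HHO}. We solve the resulting extremal problems and realize the extremals by transport equations. Finally, we mention that Helffer and Sj\"ostrand \cite{HeSj}, following Wei \cite{Wei}, use the same type of inequality and its Riccati equation to bound semigroup norms. Weighted shifts appear in related counterexamples in \cite{JZ09,MSV}.

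\section{Preliminary results}

Let $H$ and $Y$ be complex Hilbert spaces, let $\DD\hookrightarrow H$ be a dense Banach space, and let $C\in\LL(\DD,Y)$. We assume that $A:[0,\tau]\to\LL(\DD,H)$ is strongly continuous and generates an evolution family $U$. By this we mean in particular that, for $x\in\DD$, the function $U(\cdot,s)x$ belongs to $C([s,\tau];\DD)\cap C^1([s,\tau];H)$ and solves the differential equation in \eqref{eq:AC}. This holds for strongly $C^1$ bounded perturbations of a generator \cite[Sections 5.2--5.4]{Pa}. Exact observability in time $\tau$ means that, for some $\kappa>0$,
\[
\int_0^\tau\norm{CU(t,0)x}^2\dt\ge\kappa\norm{x}^2\qquad(x\in\DD).
\]
Admissibility of $C$ is not needed below. In all our examples $C$ is an orthogonal projection.

We start from the Fourier argument of \cite{BZ,Mi,HHO}. Let $h\in C([0,\tau];\DD)\cap H^1_0(0,\tau;H)$ and extend it by zero. Apply \eqref{eq:AH} to $\widehat h(\xi)$ and integrate in $\xi$. Plancherel's theorem gives
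\begin{equation}\label{eq:P}
\int_0^\tau\norm{h}^2\dt\le m^2\int_0^\tau\norm{Ch}^2\dt+\frac{M^2}\tau\int_0^\tau\!\!\int_0^\tau\norm{h'(t)+(\gamma+A(s))h(t)}^2\ds\dt.
\end{equation}

Fix $M>0$, $L\ge0$, $0<k\le1\le K$ and $\alpha\le\beta$. Put $N_0=M/\sqrt{1-L^2M^2}$ if $LM<1$, and $N_0=\infty$ otherwise. For a system satisfying \eqref{eq:G} with $LM<1$, put
\begin{equation}\label{eq:N}
N=\begin{cases}
N_0&\text{if all $A(t)-A(s)$ are skew-adjoint, or if $k=K=1$,}\\
M/(1-LM)&\text{otherwise.}
\end{cases}
\end{equation}
Let $\BB_T$ be the set of real functions $b\in L^\infty(0,T)$ such that
\begin{equation}\label{eq:B}
\alpha(t-s)+\log k\le\int_s^tb\le\beta(t-s)+\log K\qquad(0\le s\le t\le T).
\end{equation}
We define the Hardy constant
\[
\HH_T(b)=\sup\Bigl\{\frac{\norm{\psi}_2}{\norm{\psi'-b\psi}_2}:\ 0\ne\psi\in H^1_0(0,T)\Bigr\}.
\]
Test functions $\psi$ are always real. A change of the unit of time divides $T$ and $\HH_T$ by a constant, multiplies $b,\alpha,\beta,\gamma$ by the same constant, and preserves $k$ and $K$.

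\begin{proposition}\label{prop:suff}
Assume \eqref{eq:G} with $LM<1$, and assume \eqref{eq:AH} for all $\gamma$ in a compact set $\Gamma$. Suppose that there is $\nu>N$ such that
\[
\sup_{\gamma\in\Gamma}\HH_\tau(b-\gamma)\ge\nu\qquad\text{for every continuous }b\in\BB_\tau.
\]
Then \eqref{eq:AC} is exactly observable in time $\tau$.
\end{proposition}

\begin{proof}
Let $x_0\in\DD$ have norm one. Put $x(t)=U(t,0)x_0$, $z=x/\norm x$ and
\[
b_0=(\log\norm{x})'=-\Re\langle A(t)z,z\rangle.
\]
Then $b_0\in\BB_\tau$ and $z'+A(t)z=-b_0z$. For $h=\psi z$ we have
\begin{equation}\label{eq:defect}
h'(t)+(\gamma+A(s))h(t)=d\,z+\psi\,(A(s)-A(t))z,\qquad d:=\psi'+(\gamma-b_0)\psi.
\end{equation}
We claim that there is a continuous $b\in\BB_\tau$, independent of $\gamma$ and $\psi$, with
\begin{equation}\label{eq:hardy}
\norm\psi_2^2\le N^2\norm{\psi'+(\gamma-b)\psi}_2^2+\frac{m^2}{1-LM}\int_0^\tau\psi^2\norm{Cz}^2\dt.
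\end{equation}
In the second case of \eqref{eq:N} we take $b=b_0$. The claim then follows from \eqref{eq:P} and
\[
M^2(|d|+L|\psi|)^2\le\frac{M^2}{1-LM}\,d^2+LM\,\psi^2.
\]

In the first case let $\rho(t)=\tau^{-1}\int_0^\tau\Re\langle(A(s)-A(t))z(t),z(t)\rangle\ds$. The mean in $s$ of the squared norm of \eqref{eq:defect} is at most
\[
d^2+2d\rho\psi+L^2\psi^2\le(d+\rho\psi)^2+L^2\psi^2.
\]
Hence \eqref{eq:P} gives \eqref{eq:hardy} with $b=b_0-\rho$. If the differences are skew-adjoint, then $b=b_0$. If $k=K=1$, differentiating \eqref{eq:G} at $t=s$ gives $-\Re\langle A(s)v,v\rangle\in[\alpha,\beta]$ for all unit vectors $v\in\DD$. Then
\[
b(t)=-\frac1\tau\int_0^\tau\Re\langle A(s)z(t),z(t)\rangle\ds\in[\alpha,\beta].
\]
So $b\in\BB_\tau$ in both situations, and the claim is proved.

Variation of constants and \eqref{eq:B} give
\[
\norm\psi_\infty^2\le\tau K^2e^{2\tau|\beta-\gamma|}\norm{\psi'+(\gamma-b)\psi}_2^2.
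\]
Moreover $\norm{x(t)}\ge ke^{-|\alpha|\tau}$. Inserting both estimates in \eqref{eq:hardy}, we find a constant $c$ independent of $x_0$ such that
\[
\nu^2\le\sup_{\gamma\in\Gamma}\HH_\tau(b-\gamma)^2\le N^2+c\int_0^\tau\norm{Cx(t)}^2\dt.\qedhere
\]
\end{proof}

All our examples come from one transport system. Let $H=L^2(\RR;\CC^2)$, $\DD=H^1(\RR;\CC^2)$ and $J(u,v)=(-v,u)$. From now on $y$ denotes the space variable. Set
\begin{equation}\label{eq:model}
A(t)=\partial_y-b(y)+q(t,y)J,\qquad C(u,v)=(\mathbf 1_{\RR\setminus(0,T)}\,u,\ v).
\end{equation}
Here $b\in L^\infty(\RR)$ is real, and $q$ is real, continuous and of class $C^1$ in $t$ with values in $L^\infty(\RR)$. The evolution family is
\begin{equation}\label{eq:U}
(U(t,s)x)(y)=\exp\Bigl(\int_{y-t+s}^yb\Bigr)\exp\Bigl(-J\int_s^tq(\sigma,y-t+\sigma)\,\mathrm d\sigma\Bigr)x(y-t+s),
\end{equation}
and the matrix factor is unitary.

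We fix a smooth $\chi:\RR\to[0,1]$ that vanishes on $[0,1]$ and equals $1$ outside $[-1,2]$, and we write $\chi_\eta(t,y)=\chi((y-t)/\eta)$. Suppose that $q$ contains $\chi_\eta$ as a factor and that $u_0\in C_c^\infty(0,\eta)$. By \eqref{eq:U}, the function $U(t,0)(u_0,0)$ is supported in $(t,t+\eta)$ and its second component is zero. Thus \emph{its output vanishes on $[0,\tau]$ whenever $\tau+\eta\le T$}.

\begin{lemma}\label{lem:model}
Let $\Gamma\subset\RR$ be closed and let $W(y)=\tau^{-1}\int_0^\tau q(s,y)^2\ds$. Suppose that, for some $M_0<M$,
\begin{equation}\label{eq:form}
\int_0^T\psi^2\le M_0^2\int_0^T\bigl((\psi'+(\gamma-b)\psi)^2+W\psi^2\bigr)\qquad(\gamma\in\Gamma,\ \psi\in H_0^1(0,T)).
\end{equation}
Then there is $m$ such that \eqref{eq:model} satisfies \eqref{eq:AH} for all $\gamma\in\Gamma$.
\end{lemma}

\begin{proof}
Multiplication by $e^{-i\xi y}$ commutes with $C$ and conjugates $i\xi+A(s)$ to $A(s)$, so we may take $\xi=0$. If the assertion fails, there are $\gamma_n\in\Gamma$ and unit vectors $x_n\in\DD$ with
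\[
n^2\norm{Cx_n}^2+\frac{M^2}\tau\int_0^\tau\norm{(\gamma_n+A(s))x_n}^2\ds<1.
\]
The functions $b$ and $q$ are bounded, and $\norm{(\partial_y+\gamma_n)x_n}^2=\norm{x_n'}^2+\gamma_n^2$. Along a subsequence, therefore, $\gamma_n\to\gamma\in\Gamma$ and $x_n\to x$ weakly in $H^1$.

Since $Cx_n\to0$, Rellich's theorem on $(0,T)$ shows that $x_n\to x$ in $H$. Hence $x=(u,0)$ with $u\in H_0^1(0,T)$ and $\norm u=1$. By weak lower semicontinuity,
\[
M^2\int_0^T\bigl(|u'+(\gamma-b)u|^2+W|u|^2\bigr)\le1.
\]
This contradicts \eqref{eq:form} for the real and imaginary parts of $u$.
\end{proof}

We obtain a converse to Proposition~\ref{prop:suff}.

\begin{proposition}\label{prop:nec}
Let $\Gamma\subset\RR$ be closed and non-empty, and let $T>\tau$. Suppose that some $b\in\BB_T$ satisfies
\[
\nu:=\sup_{\gamma\in\Gamma}\HH_T(b-\gamma)<N_0.
\]
Then there is a system with skew-adjoint differences $A(t)-A(s)$ that satisfies \eqref{eq:G}, satisfies \eqref{eq:AH} for all $\gamma\in\Gamma$ with a common $m$, and has a non-zero solution with zero output on $[0,\tau]$. If $L=0$, it is a group and the growth bounds hold for all real $s\le t$.
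\end{proposition}

\begin{proof}
Extend $b$ to $\RR$ by the constant $\alpha$. This preserves \eqref{eq:B}. In \eqref{eq:model} take $q=L\chi_\eta$ with $\eta\le T-\tau$. The differences are skew-adjoint of norm at most $L$, and the growth bounds follow from \eqref{eq:U}. We have already exhibited a solution with zero output. Finally, $W\ge L^2(1-3\eta/\tau)$ and $\nu^{-2}+L^2>M^{-2}$. Hence \eqref{eq:form} holds with some $M_0<M$ when $\eta$ is small.
\end{proof}

\section{The observation time: the test on one line}

A spectral shift moves any vertical line to the imaginary axis, so we take $\gamma=0$. For $|a|<1$ and $Q\ge1$ let
\[
\Theta(a,Q)=\int_\RR\frac{\mathrm dv}{2(\cosh v+a)}+\frac{\log Q}{1+a}=\frac{\arccos a}{\sqrt{1-a^2}}+\frac{\log Q}{1+a}.
\]
With $\omega=\max(-\alpha,\beta)$ we define
\[
\tau_1(\nu)=\nu\,\Theta(\nu\alpha,1/k)+\nu\,\Theta(-\nu\beta,K)\qquad\text{if $\nu<\infty$ and $\nu\omega<1$,}
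\]
and $\tau_1(\nu)=\infty$ otherwise. The function $\tau_1:(0,\infty]\to(0,\infty]$ is continuous, and $\tau_1(M)$ is the expression \eqref{eq:main} when $M\omega<1$.

The main tool is a bound for the lifespan of a Riccati equation. It uses only integrals of the coefficient, which may have arbitrarily large pointwise values.

\begin{lemma}\label{lem:life}
Let $|a|<1$ and $Q\ge1$. Let $b$ be continuous on an interval $I$, with $\int_s^t(b-a)\ge-\log Q$ for all $s\le t$ in $I$. If $v'=2\cosh v+2b$ has a real solution on $I$, then $|I|\le\Theta(a,Q)$.
\end{lemma}

\begin{proof}
It suffices to treat $I=[t_0,t_1]$. Put $B(t)=\int_{t_0}^t(b-a)$ and $B^*(t)=\max_{[t_0,t]}B$. Then $B^*$ is Lipschitz and non-decreasing, and $0\le B^*-B\le\log Q$. The function $Z=v+2(B^*-B)$ therefore satisfies $|v|\ge\dist(Z,[0,2\log Q])$. Almost everywhere,
\[
Z'\ge2(\cosh v+a)\ge F(Z),\qquad F(Z):=2\bigl(\cosh\dist(Z,[0,2\log Q])+a\bigr)>0.
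\]
Hence $t_1-t_0\le\int_\RR\mathrm dZ/F(Z)=\Theta(a,Q)$.
\end{proof}

\begin{theorem}\label{thm:line}
\begin{enumerate}
\item[a)] Assume \eqref{eq:G} with $LM<1$, and assume $(\mathrm{AH}_0)$. If $\tau>\tau_1(N)$, then \eqref{eq:AC} is exactly observable in time $\tau$.
\item[b)] If $0<\tau<\tau_1(N_0)$, there is a system with skew-adjoint differences that satisfies \eqref{eq:G} and $(\mathrm{AH}_0)$ and has a non-zero solution with zero output on $[0,\tau]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $b$, put $w(t)=\exp(2\int_0^tb)$ and let $\varphi$ solve
\begin{equation}\label{eq:SL}
(w\varphi')'+w\varphi=0,\qquad\varphi(0)=0,\quad\varphi'(0)=1.
\end{equation}
Thus $\varphi''+2b\varphi'+\varphi=0$. Where $\varphi>0$, differentiation gives
\begin{align}
v'&=2\cosh v+2b&&\text{for }v=\log(\varphi/\varphi'),\text{ if }\varphi'>0,\label{eq:up}\\
v'&=2\cosh v-2b&&\text{for }v=\log(-\varphi'/\varphi),\text{ if }\varphi'<0.\label{eq:down}
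\end{align}
The substitution $\psi=\sqrt w\,f$ gives $\psi'-b\psi=\sqrt w\,f'$. So $\HH_T(b)^{-2}$ is the first Dirichlet eigenvalue of $f\mapsto-w^{-1}(wf')'$ on $(0,T)$.

a) Choose $\nu>N$ with $\tau>\tau_1(\nu)$, and rescale so that $\nu=1$. Let $b\in\BB_\tau$ be continuous. By \eqref{eq:up} and Lemma~\ref{lem:life}, the function $\varphi'$ has a first zero $t_1\le\Theta(\alpha,1/k)$. By \eqref{eq:SL}, it is negative after $t_1$ for as long as $\varphi$ is positive.

Now apply the lemma to \eqref{eq:down}, with $-b$ in place of $b$, $a=-\beta$ and $Q=K$. It shows that $\varphi$ has a zero $t_2$ with $t_1<t_2\le t_1+\Theta(-\beta,K)<\tau$. Integration by parts gives $\int_0^{t_2}w\varphi'^2=\int_0^{t_2}w\varphi^2$. The test function $\psi=\sqrt w\,\varphi\mathbf 1_{[0,t_2]}$ shows that $\HH_\tau(b)\ge1$, and Proposition~\ref{prop:suff} applies with $\Gamma=\{0\}$.

b) Choose $\nu<N_0$ with $\tau<T:=\tau_1(\nu)<\infty$, and rescale so that $\nu=1$. Then $-1<\alpha\le\beta<1$. Let $b$ be the step function with the following values on six consecutive intervals:
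\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|cccccc}
\text{value}&\alpha&-1&\alpha&\beta&1&\beta\\ \hline
\text{length}&\frac12\Theta(\alpha,1)&\frac{\log(1/k)}{1+\alpha}&\frac12\Theta(\alpha,1)&\frac12\Theta(-\beta,1)&\frac{\log K}{1-\beta}&\frac12\Theta(-\beta,1)
\end{array}
\]
The lengths add up to $T$. The function $b-\alpha$ is negative only on the second interval, where its integral is $\log k$. The function $b-\beta$ is positive only on the fifth, where its integral is $\log K$. Hence $b\in\BB_T$.

The function $v$ of \eqref{eq:up} increases from $-\infty$ to $0$ on the first interval, equals $0$ on the second, and increases to $+\infty$ on the third. At that moment $\varphi'$ vanishes. The function $v$ of \eqref{eq:down} then behaves in the same way on the last three intervals. Thus $\varphi>0$ on $(0,T)$ and $\varphi(T)=0$. A positive Dirichlet eigenfunction belongs to the first eigenvalue, so $\HH_T(b)=1$. We conclude by Proposition~\ref{prop:nec}.
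\end{proof}

Taking $L=\alpha=\beta=0$ and $k=1/K$, we obtain the following corollary.

\begin{corollary}
For groups with $\sup_{t\in\RR}\norm{e^{-tA}}\le K$ that satisfy \eqref{eq:H}, the optimal observation time is $M(\pi+2\log K)$.
\end{corollary}

\begin{remark}
\begin{enumerate}
\item The time $\tau_1(N)$ is finite whenever $M(L+\omega)<1$. This condition does not involve $k$ or $K$.
\item The proof of \cite[Theorem~4.2]{HHO} normalizes $\beta=0$ and uses $(\mathrm{AH}_0)$. The assumptions of \cite[Corollary~4.3]{HHO} then imply $N<1.55M$ and $N\omega<0.1$. Under them our time is less than $M(6+2\log(K/k))$, compared with $8\sqrt2\,MK/k$.
\item The statement of \cite[Theorem~4.2]{HHO} assumes a weighted test, called (AH.3) there, for all $\lambda\in\CC$. Letting $\lambda\to-\infty$ in that test forces $M\ge\tau$. For this reason we work with \eqref{eq:AH}.
\end{enumerate}
\end{remark}

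\section{The observation time: the test on the whole plane}

We now ask what is gained if the test holds on every vertical line. Put
\[
\tau_2(\nu)=2\nu^2(\beta-\alpha)+2\nu\sqrt{\log K}+2\nu\sqrt{\log(1/k)}.
\]

\begin{theorem}\label{thm:plane}
Let $LM<1$.
\begin{enumerate}
\item[a)] Assume \eqref{eq:G}, and assume \eqref{eq:AH} for all $\gamma\in\RR$ with the same $m$ and $M$. If $\tau>\tau_2(N)+4N$, then \eqref{eq:AC} is exactly observable in time $\tau$.
\item[b)] If $0<\tau<\tau_2(N_0)$, there is a system with skew-adjoint differences that satisfies \eqref{eq:G}, satisfies \eqref{eq:AH} for all $\gamma\in\RR$ with a common $m$, and has a non-zero solution with zero output on $[0,\tau]$.
\end{enumerate}
In particular, for groups bounded by $K$ the optimal time lies between $4M\sqrt{\log K}$ and $4M(1+\sqrt{\log K})$.
\end{theorem}

\begin{proof}
a) Choose $\nu>N$ with $\tau>\tau_2(\nu)+4\nu$, and rescale so that $\nu=1$. Let $\Gamma=[\alpha-\tau/2,\beta+\tau/2]$. Suppose that a continuous $b\in\BB_\tau$ satisfies $\HH_\tau(b-\gamma)\le1$ for all $\gamma\in\Gamma$. By Proposition~\ref{prop:suff} it suffices to reach a contradiction.

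Let $p_\gamma$ be the probability density on $[0,\tau]$ proportional to $\exp(2\gamma t-2\int_0^tb)$. Denote its mean by $\mu(\gamma)$ and its variance by $V(\gamma)$. The substitution $\psi=f/\sqrt{p_\gamma}$ turns the assumption into
\[
\int_0^\tau\frac{f^2}{p_\gamma}\le\int_0^\tau\frac{f'^2}{p_\gamma}\qquad(f\in H_0^1(0,\tau)).
\]
We use the dual form of the classical bound of a variance by a Poincar\'e constant (see \cite{BU}). The function $f(t)=\int_0^t(\mu(\gamma)-s)p_\gamma(s)\ds$ belongs to $H_0^1(0,\tau)$, and $\int f=\int f'^2/p_\gamma=V(\gamma)$. By the Cauchy--Schwarz inequality, $V(\gamma)^2\le\int f^2/p_\gamma\le V(\gamma)$. Thus $V\le1$ on $\Gamma$. Since $\mu'=2V$,
\begin{equation}\label{eq:middle}
\mu(\beta)-\mu(\alpha)\le2(\beta-\alpha).
\end{equation}

Next we show that
\begin{equation}\label{eq:left}
\mu(\alpha)\le2+2\sqrt{\log(1/k)}.
\end{equation}
Write $\mu=\mu(\alpha)$ and $p=p_\alpha$. We may assume $\mu\ge2$. The function $G(s)=\log\int e^{-st}p(t)\dt$ satisfies $G(0)=0$, $G'(0)=-\mu$ and $G''(s)=V(\alpha-s/2)\le1$ for $0\le s\le\tau$. Taking $s=\mu$ gives
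\begin{equation}\label{eq:laplace}
\int_0^\tau e^{-\mu t}p(t)\dt\le e^{-\mu^2/2}.
\end{equation}

For a bound in the other direction let $g(t)=\frac3{32}(4-(t-\mu)^2)_+$. Then $g\le\frac38$, $\int_\RR g=1$ and $\int gp\ge\frac3{32}(4-V(\alpha))\ge\frac9{32}$. With $\theta=1-e^{-16/3}$, the concavity of $1-e^{-2s}$ gives, for all $s\ge0$,
\[
\theta\int_0^sg\le\theta\min\bigl(1,\tfrac38s\bigr)\le1-e^{-2s}\le\int_0^s\mu e^{-\mu t}\dt.
\]
By the layer cake formula, $\theta\int_0^\tau gp_*\le\int_0^\tau\mu e^{-\mu t}p_*$ for every non-increasing $p_*\ge0$. We take $p_*(t)=\min_{[0,t]}p$. By \eqref{eq:B} we have $k^2p\le p_*\le p$. Using \eqref{eq:laplace} and $\mu\le2e^{2\mu-4}$, we obtain
\[
\tfrac9{32}\theta k^2\le\mu e^{-\mu^2/2}\le2e^{-2}e^{-(\mu-2)^2/2}.
\]
Since $\frac9{32}\theta>0.279>2e^{-2}$, this proves \eqref{eq:left}.

Reversing time replaces $b$ by $-b(\tau-\cdot)$, $\gamma$ by $-\gamma$, and $(k,K,\alpha,\beta)$ by $(1/K,1/k,-\beta,-\alpha)$. Hence \eqref{eq:left} also gives $\tau-\mu(\beta)\le2+2\sqrt{\log K}$. Adding this to \eqref{eq:middle} and \eqref{eq:left} yields $\tau\le\tau_2(1)+4$, a contradiction.

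b) Choose $\nu<N_0$ with $\tau<T:=\tau_2(\nu)$, and rescale so that $\nu=1$. On $[0,T]$ let
\[
b(t)=\alpha-\sqrt{\log(1/k)}+t/2.
\]
Then $\int_0^T(\alpha-b)_+=\log(1/k)$ and $\int_0^T(b-\beta)_+=\log K$, so $b\in\BB_T$. For every $\gamma\in\RR$ and $\psi\in H_0^1(0,T)$,
\[
\norm{\psi'+(\gamma-b)\psi}_2^2\ge4\int_0^T(\gamma-b)\psi\psi'=2\int_0^Tb'\psi^2=\norm\psi_2^2.
\]
Proposition~\ref{prop:nec} applies with $\Gamma=\RR$.
\end{proof}

\section{Time dependent perturbations and applications}

In this section $A$ is skew-adjoint, $(A,C)$ satisfies \eqref{eq:H}, and $A(t)=A+R(t)$. The map $R:[0,\tau]\to\LL(H)$ is strongly $C^1$, hence Lipschitz in norm. The operators $R(t)$ need not be skew-adjoint. For $r\in L^\infty(0,\tau)$ let $\lambda_1(r)$ be the first Dirichlet eigenvalue of $-\mathrm d^2/\mathrm dt^2+r^2$ on $(0,\tau)$.

As before, let $z=x/\norm x$ be a normalized solution with $0\ne x(0)\in\DD(A)$. The vector $f=z'+Az$ equals $-Rz+\Re\langle Rz,z\rangle z$. Therefore
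\begin{equation}\label{eq:f}
\Re\langle f,z\rangle=0,\qquad\norm{f(t)}\le\norm{R(t)}.
\end{equation}
Also $\norm{x(t)}\ge\exp(-\int_0^\tau\norm R)\norm{x(0)}$. To prove exact observability it is thus enough to bound $\int_0^\tau\norm{Cz}^2\dt$ from below, uniformly in $x(0)$.

\begin{theorem}\label{thm:pert}
Let $r\ge0$ be continuous on $[0,\tau]$.
\begin{enumerate}
\item[a)] If $\lambda_1(r)<M^{-2}$ and $\norm{R(t)}\le r(t)$, then $(A+R(\cdot),C)$ is exactly observable in time $\tau$.
\item[b)] If $\lambda_1(r)>M^{-2}$, there are a pair $(A,C)$ as above and a smooth skew-adjoint family $R$ with $\norm{R(t)}\le r(t)$ such that $(A+R(\cdot),C)$ has a non-zero solution with zero output on $[0,\tau]$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) We use \eqref{eq:P} for the constant family $A$, with $\gamma=0$ and $h=\psi z$. By \eqref{eq:f}, $\norm{h'+Ah}^2\le\psi'^2+r^2\psi^2$. Hence
\begin{equation}\label{eq:schr}
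m^2\int_0^\tau\psi^2\norm{Cz}^2\dt\ge\int_0^\tau\bigl(\psi^2-M^2\psi'^2-M^2r^2\psi^2\bigr)\dt.
\end{equation}
The right-hand side is positive when $\psi$ is the first eigenfunction.

b) Choose $q_0\in C_c^\infty(0,\tau)$ with $0\le q_0<r$ on its support and $\lambda_1(q_0)>M^{-2}$. This is possible because $r^2-q_0^2$ can be made small in $L^1$, while $\norm\psi_\infty^2\le\tau\norm{\psi'}_2^2$. Let $T=\tau+\eta$. For small $\eta>0$, the first Dirichlet eigenvalue of $-\mathrm d^2/\mathrm dt^2+q_0^2$ on $(0,T)$ still exceeds $M^{-2}$. Moreover $q_0(y)\le r(t)$ whenever $t\in[0,\tau]$ and $|y-t|\le2\eta$.

Take $C$ as in \eqref{eq:model} and
\begin{equation}\label{eq:AR}
A=\partial_y+q_0(y)J,\qquad R(t)=-q_0(y)\bigl(1-\chi_\eta(t,y)\bigr)J.
\end{equation}
Both operators are skew-adjoint, and $\norm{R(t)}\le r(t)$. Lemma~\ref{lem:model}, with $b=0$, $q=q_0$ and $\Gamma=\{0\}$, gives \eqref{eq:H}. The sum $A+R(t)$ is the model \eqref{eq:model} with $q=q_0\chi_\eta$, which has a non-zero solution with zero output.
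\end{proof}

We now optimize over $r$ with a given $L^2$ norm. The test function below is the known extremal for the largest first eigenvalue under an $L^1$ constraint on the potential; see \cite{Eg}.

\begin{corollary}\label{cor:L2}
Let $E\ge0$. For perturbations with $\int_0^\tau\norm{R(t)}^2\dt\le E$, the optimal observation time is $\pi M+M^2E$. If the operators $R(t)$ are skew-adjoint, then
\[
m^2\int_0^\tau\norm{CU(t,0)x}^2\dt\ge(\tau-\pi M-M^2E)\norm x^2\qquad(x\in\DD(A)).
\]
\end{corollary}

\begin{proof}
For $\tau\ge\pi\nu$ put $\psi_\nu(t)=\sin\bigl(\nu^{-1}\min(t,\tau-t,\pi\nu/2)\bigr)$. Then $0\le\psi_\nu\le1$ and $\int_0^\tau(\psi_\nu^2-\nu^2\psi_\nu'^2)=\tau-\pi\nu$. If $\tau>\pi M+M^2E$, we insert $\psi_M$ and $r=\norm{R(\cdot)}$ in \eqref{eq:schr}. This proves exact observability and the displayed estimate.

Now let $\tau<\pi M+M^2E$. If $\tau<\pi M$, apply Theorem~\ref{thm:pert}\,b) with $r=0$. Otherwise choose $\nu<M$ with $\tau<\pi\nu+\nu^2E$. Let $r_0=1/\nu$ on $[\pi\nu/2,\tau-\pi\nu/2]$ and $r_0=0$ elsewhere. Then $-\psi_\nu''+r_0^2\psi_\nu=\nu^{-2}\psi_\nu$, so $\lambda_1(r_0)=\nu^{-2}>M^{-2}$. Since $\int r_0^2<E$, there is a continuous $r\ge r_0$ with $\int r^2\le E$. Theorem~\ref{thm:pert}\,b) applies to this $r$.
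\end{proof}

Write $\langle R\rangle_{p,\tau}=\bigl(\tau^{-1}\int_0^\tau\norm{R(t)}^p\dt\bigr)^{1/p}$. If $p\ge2$ and $M\langle R\rangle_{p,\tau}\le\delta<1$, the corollary gives exact observability for $\tau>\pi M/(1-\delta^2)$. For $\delta=1$ no time suffices, by Theorem~\ref{thm:pert}\,b) with $r=1/M$. So the threshold is exactly $1/M$ for all $p\ge2$. Below the exponent $2$ it depends on the other constant of the test.

\begin{theorem}\label{thm:Lp}
Let $1\le p\le2$.
\begin{enumerate}
\item[a)] Suppose that $C\in\LL(H,Y)$ and $m\norm C\le\Lambda$ with $\Lambda\ge1$. If $\tau\ge2\pi M$ and
\[
M\langle R\rangle_{p,\tau}\le\tfrac1{60}\,\Lambda^{1/2-1/p},
\]
then $(A+R(\cdot),C)$ is exactly observable in time $\tau$.
\item[b)] For all $M>0$ and $\Lambda\ge9$ there are a pair $(A,C)$ with $m\norm C=\Lambda$ and a smooth skew-adjoint family $(R(t))_{t\ge0}$ such that
\[
M\langle R\rangle_{p,\tau}\le70\,\Lambda^{1/2-1/p}\qquad\text{for all }\tau\ge M,
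\]
and such that $(A+R(\cdot),C)$ has a non-zero solution with zero output for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both statements are invariant under a change of the unit of time.

a) Let $M=1$. The interval $[0,\tau]$ contains at least $\tau/(4\pi)$ disjoint open intervals of length $2\pi$. On one of them, say $I=(t_0,t_0+2\pi)$, the function $f$ of \eqref{eq:f} satisfies $\norm f_{L^p(I)}\le4\pi\langle R\rangle_{p,\tau}$.

We smooth $z$ along the free flow on the time scale $1/\Lambda$. Let $\tilde z$ solve
\[
\tilde z'+(A+\Lambda)\tilde z=\Lambda z,\qquad\tilde z(t_0)=z(t_0).
\]
This solution is classical because $z$ is continuous with values in $\DD(A)$. The difference $v=z-\tilde z$ solves $v'+(A+\Lambda)v=f$ with $v(t_0)=0$. Duhamel's formula and Young's inequality give
\[
\Lambda\norm v_{L^2(I)}\le\Lambda^{1/p-1/2}\norm f_{L^p(I)}\le\pi/15.
\]

Let $\psi(t)=\sin((t-t_0)/2)$, and let $h=\psi\tilde z$ on $I$ and $h=0$ elsewhere. Then $h'+Ah=\psi'(z-v)+\Lambda\psi v$ on $I$. By \eqref{eq:P}, $\norm h_2\le m\norm{Ch}_2+\norm{h'+Ah}_2$, with norms in $L^2(I)$. Therefore
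\[
\sqrt\pi-\norm v_2\le m\norm{Cz}_2+\Lambda\norm v_2+\tfrac12\sqrt\pi+\tfrac12\norm v_2+\Lambda\norm v_2.
\]
Since $\Lambda\ge1$, we obtain $m\norm{Cz}_2\ge\frac12\sqrt\pi-\frac72\cdot\frac\pi{15}>\frac1{10}$.

b) We construct the example with $M=\sqrt2$. Let $n=\Lambda/9\ge1$ and
\[
q_0(y)=2\sqrt n\,e^{-n\dist(y,\mathbb Z)}.
\]
Define $A$ and $R$ by \eqref{eq:AR} with $\eta=1/(4n)$, and let $C(u,v)=(0,v)$. For $u_0\in C_c^\infty(0,\eta)$, the solution starting from $(u_0,0)$ has zero output for all $t\ge0$.

As in Lemma~\ref{lem:model}, it suffices to check \eqref{eq:H} for $\xi=0$. Let $x=(u,v)$, so that $Ax=(u'-q_0v,\,v'+q_0u)$. We expand the squares and integrate $\langle v',q_0u\rangle$ by parts. Since $|q_0'|\le nq_0$ and $q_0^2\le4n$,
\begin{align*}
\norm{Ax}^2&\ge\norm{u'}^2+\norm{q_0u}^2-4\norm{u'}\norm{q_0v}-2n\norm{q_0u}\norm v\\
&\ge\tfrac12\bigl(\norm{u'}^2+\norm{q_0u}^2\bigr)-(32n+2n^2)\norm v^2.
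\end{align*}
If $I$ is an interval of length one and $y,y_0\in I$, then $|u(y)|^2\le2|u(y_0)|^2+2|y-y_0|\int_I|u'|^2$. Integrating in $y$ gives
\[
\int_I|u|^2\le2|u(y_0)|^2+\int_I|u'|^2.
\]
We average in $y_0$ with the weight $q_0^2$, whose integral over $I$ is $4(1-e^{-n})\ge2$. Summing over a partition of $\RR$ into such intervals, we get $\norm u^2\le\norm{u'}^2+\norm{q_0u}^2$. Altogether,
\[
\norm x^2\le2\norm{Ax}^2+(1+64n+4n^2)\norm v^2\le2\norm{Ax}^2+\Lambda^2\norm{Cx}^2.
\]

Finally, $\norm{R(t)}\le e^{2n\eta}q_0(t)\le2q_0(t)$ and $\norm{q_0}_{L^p(0,1)}\le4n^{1/2-1/p}$. For $\tau\ge1$ the periodicity of $q_0$ gives $\langle R\rangle_{p,\tau}\le16n^{1/2-1/p}$. Hence $M\langle R\rangle_{p,\tau}\le48\sqrt2\,\Lambda^{1/2-1/p}\le70\,\Lambda^{1/2-1/p}$.
\end{proof}

We close with the two equations of \cite[Section~5]{HHO}. Let $\Omega\subset\RR^d$ be a smooth bounded domain. We impose Dirichlet conditions and observe the normal derivative on an open set $\Gamma_0\subset\partial\Omega$. In each case we assume that the unperturbed equation is exactly observable, so that \eqref{eq:H} holds for some $m$ and $M$; see \cite[Chapters 6 and 7]{TW}.

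\medskip
\noindent\underline{The Schr\"odinger equation.} Consider $z'=i\Delta z+iV(t,x)z$ in $H^1_0(\Omega)$, with $V\in C^1([0,\tau];W^{1,\infty}(\Omega))$. Here $\norm{R(t)}\le c_\Omega\norm{V(t)}_{W^{1,\infty}}$. By Corollary~\ref{cor:L2}, the equation is exactly observable if
\[
\tau>\pi M+c_\Omega^2M^2\int_0^\tau\norm{V(t)}_{W^{1,\infty}}^2\dt.
\]

\medskip
\noindent\underline{The wave equation.} Consider $z''=\Delta z+a(t,x)z'+V(t,x)z$ in $H_0^1(\Omega)\times L^2(\Omega)$, with $a,V\in C^1([0,\tau];L^\infty(\Omega))$. Let $\lambda_\Omega$ be the first Dirichlet eigenvalue of $\Omega$. Then $\norm{R(t)}^2\le\norm{a(t)}_\infty^2+\lambda_\Omega^{-1}\norm{V(t)}_\infty^2$, and exact observability holds if
\[
\tau>\pi M+M^2\int_0^\tau\bigl(\norm{a(t)}_\infty^2+\lambda_\Omega^{-1}\norm{V(t)}_\infty^2\bigr)\dt.
\]

In both cases the coefficients may be complex, and their oscillation in time need not be uniformly small. Our optimality statements concern the abstract classes, and we do not claim them for these two equations. For waves with interior observation, Liao, L\"u and Zhang \cite{LLZ} have shown that a smooth time dependent potential can destroy observability in every time, even under the geometric control condition.

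\end{document}
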